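# ASYNCHRONOUS ONLINE ADMM WITH OPTIMAL DIMENSION-FREE REGRET, FROM STATIONARY TO ADVERSARIAL LIPSCHITZ COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online consensus over $T$ slots among $N$ nodes with convex Lipschitz costs and a bounded action set. Each node contacts a master at least once every $\tau$ slots and is frozen in between. We give an ADMM, tuned with $T$ and $\tau$, whose regret plus consensus violation is $O(N\sqrt{\tau T})$ on every cost sequence. If the costs are independent over time, with noise level $\sigma$ and means that are constant on $S$ intervals, the same algorithm achieves
$$O\Big(N\sigma\sqrt T+N\tau\sqrt{S\ln(3+T/(\tau S))}\Big)$$
in expectation, without knowing $\sigma$, $S$ or the intervals. Neither smoothness nor similarity between nodes is required. For $N\ge4$, $S\le T/(2\tau)$ and schedules of period $\tau$, we prove a matching lower bound on high-dimensional balls, for all protocols whose packet length is polynomial in the dimension. If the master can set the sleep period, $O(\sqrt{ST\ln T})$ expected activations per node suffice on such data, while the regret stays $O(N\sqrt T\ln T)$ on every sequence.

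***Index Terms*—** Online consensus, ADMM, asynchronous nodes, minimax regret, energy harvesting.

## 1. INTRODUCTION

Networks that learn from streaming data often cannot afford to communicate as fast as the data arrive. A sensor living on harvested energy, for instance, may collect many samples between two transmissions. Its data are typically noisy, differ from those of other sensors, and change distribution at unknown times. This paper asks how long such a node can sleep without harming what the network learns.

The alternating direction method of multipliers (ADMM) [2] has online [3] and asynchronous [4] versions. Matamoros [1] combined the two by letting each node take a proximal step on the costs accumulated while idle. That work states a regret bound $O(N\tau^2\sqrt T)$ and leaves the consensus constraints open. For adversarial costs, a delay $\tau$ is known to multiply the optimal regret by $\sqrt\tau$ [5]; see [6, 7] for multi-agent results.

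Much less communication is needed for a fixed non-smooth objective. Accuracy $\epsilon$ takes $O(1/\epsilon)$ exchanges [8, 9] and $O(1/\epsilon^2)$ samples [8], and this number of exchanges is optimal under a structural assumption on the algorithm [10]. Regret bounds that interpolate between fixed and adversarial costs are known for a single learner. They use smoothness [12] or an exact proximal step on the whole cost [11, 13], and neither is available when a non-smooth cost is split among nodes.

In this paper, we determine the optimal dimension-free rate between these two extremes, in the model of [1]. The criterion is regret plus consensus violation. For Lipschitz costs that are independent over time and have $S$ stationary pieces, the rate per node is
$$\sigma\sqrt T+\tau\sqrt{S\ln(3+T/(\tau S))},\qquad S\le T/(2\tau).$$
Idleness therefore enters only through an additive term. For comparison, restarting the method of [8] on every piece guarantees order $\sigma\sqrt{ST}+\tau S$, up to logarithms, and needs the change points. Our algorithm does not know them, also handles gradual drift, and keeps the rate $\sqrt{\tau T}$ on arbitrary sequences. The lower bound holds for $N\ge4$, large dimension, polynomial packet length, and any fixed schedule with gaps of at least $\tau$. It allows unlimited local computation.

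Several tools are borrowed: polynomial-decay averaging [14], restarts triggered by an observed gap (see [15]), and the stability analysis of minibatch proximal steps [16]. The lower bound combines the chain functions of [10], the idea in [17] of placing the next link in components not yet heard from, and pointer chasing [18].

## 2. SYSTEM MODEL

There are $N$ nodes and one master. Actions lie in a compact convex set $\mathcal X\subset\mathbb R^m$ of diameter at most $D$. Node $i$ has a convex cost $f_{i,t}:\mathbb R^m\to\mathbb R$ in slot $t$. Norms are Euclidean, $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$, and a bar denotes an average over nodes. The benchmark is
$$\min_{v\in\mathcal X}\ \sum_{t=1}^T\sum_{i=1}^N f_{i,t}(v).\tag{1}$$
A Lipschitz regularizer $h$ is included by adding $h/N$ to every cost.

### 2.1. Batch ADMM: Review

Batch ADMM alternates local proximal steps $w_{i,n}$, a master step $y_n$, and dual steps $\lambda_{i,n}=\lambda_{i,n-1}+\rho(w_{i,n}-y_n)$. The disagreements $w_{i,n}-y_n$ telescope, so averages over $n$ iterations agree to within $O(1/(\rho n))$ when the duals are bounded. An online method must decide how far back to average, since a long average reacts slowly to a change.

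### 2.2. Online operation

In slot $t$, node $i$ plays $x_{i,t}\in\mathcal X$ and the master holds a consensus point $z_t\in\mathcal X$. Afterwards $f_{i,t}$ is revealed to node $i$ only.

**Definition 1.** *Let $v^\star$ solve (1). The regret and the consensus violation are*
$$R=\sum_{t,i}\big(f_{i,t}(x_{i,t})-f_{i,t}(v^\star)\big),\qquad V=\sum_{t,i}\|x_{i,t}-z_t\|.$$

For $L$-Lipschitz costs, $R+LV$ bounds both $R$ and the regret of $(z_t)$ on the total cost.

### 2.3. Asynchronous operation

At the end of a slot, every active node sends one packet, receives a reply, and may change its action. An idle node observes its cost, but neither sends nor receives, and $x_{i,t+1}=x_{i,t}$. A *protocol* is any rule, possibly with shared randomness, for choosing packets, replies and actions. The master learns about the costs only through packets. All parties know the slot index.

## 3. RESTARTED ASYNCHRONOUS ONLINE ADMM

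The results use the following conditions.

**Assumption 1.**

*(a) Every $f_{i,t}$ is convex and $L$-Lipschitz.*

*(b) Each node is active at least once in any $\tau$ consecutive slots, and $T\ge2\tau$.*

*(c) The tuples $(f_{1,t},\dots,f_{N,t})$ are independent over $t$. Their means $F_{i,t}=\mathbb E f_{i,t}$ satisfy $\mathbb E\operatorname{Lip}(f_{i,t}-F_{i,t})^2\le\sigma^2$.*

Condition (c) allows any dependence between nodes, and it covers deterministic sequences with $\sigma=0$. Under (a), one can always take $\sigma\le2L$. We measure the drift on an interval $I$ of slots by
$$\omega(I)=|I|\max_i\max_{s,t\in I}\operatorname{Lip}(F_{i,s}-F_{i,t}).$$

The algorithm uses only $\mathcal X,L,D,T$ and $\tau$. We describe it after rescaling to $L=D=1$. Time is divided into $K=\lfloor T/(2\tau)\rfloor$ *rounds* of $2\tau$ slots, and one step is performed for each round. Steps are grouped into *epochs*. Put
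$$\gamma_n=\frac{17}{n+16},\quad H_n=\sum_{k\le n}\gamma_k,\quad \Lambda_j=\ln\Big(3+\frac Kj\Big),\quad A_j=\sqrt{\Lambda_1+\dots+\Lambda_j}.$$
Epoch $j$ has a center $c\in\mathcal X$ and a penalty $\rho=\rho_j$. The first center is arbitrary, and $\rho_1=A_1$. An epoch starts from $y_0=p_0=c$ and $\lambda_{i,0}=0$. In its $n$th step, let $\varphi_{i,n}$ be the average of $f_{i,t}$ over the round being processed.

- Node $i$ computes
$$w_{i,n}=\operatorname*{argmin}_{w\in\mathbb R^m}\ \varphi_{i,n}(w)+\langle\lambda_{i,n-1},w\rangle+\frac\rho2\|w-y_{n-1}\|^2\tag{2}$$
and reports one vector and one scalar:
$$g_{i,n}=-\lambda_{i,n-1}-\rho(w_{i,n}-y_{n-1}),\qquad e_{i,n}=\varphi_{i,n}(p_{n-1})-\varphi_{i,n}(w_{i,n}).$$

- The master updates its iterate and its running average:
$$y_n=\operatorname{Proj}_{\mathcal X}\frac{y_{n-1}-\bar g_n/\rho+\gamma_np_{n-1}}{1+\gamma_n},\qquad p_n=(1-\gamma_n)p_{n-1}+\gamma_ny_n.\tag{3}$$
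On receiving $y_n$, node $i$ sets $\lambda_{i,n}=\lambda_{i,n-1}+\rho(w_{i,n}-y_n)$.

- The master forms $c_n^+=(c+y_n+p_n)/3$, $G_n=\sum_{k\le n}\bar e_k$, and $U_n=P_n+Q_n$, where
$$P_n=\|c-c_n^+\|^2+\|y_n-c_n^+\|^2+\|p_n-c_n^+\|^2,\qquad Q_n=\sum_{k\le n}\gamma_k\|y_k-p_{k-1}\|^2.$$
The epoch ends if
$$\rho G_n>\tfrac14\rho^2U_n+11H_n+\Lambda_j.\tag{4}$$
The next center is then $c_n^+$, and
$$\rho_{j+1}=\rho_j(1+U_n/24)+A_{j+1}-A_j.\tag{5}$$

Let $q_k$ be the point $p_{n-1}$ of the step that processes round $k$. That step is executed during round $k+1$, throughout which $z_t=q_k$. In the first half of round $k+1$, every node receives the master's state and adopts $q_k$ as its action. In the second half it reports. Both contacts occur by Assumption 1(b). Initially everyone plays $q_1$.

The statistic $G_n$ compares the running averages with the local solutions. The quantity $U_n$ appears with a negative sign in the regret analysis, where it pays for the lag and the movement of the average. Thus (4) asks only whether averaging has become too expensive. It does not try to estimate how the cost functions have changed.

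### 3.1. Regret Analysis

Below, $C$ and $\kappa$ denote positive absolute constants.

**Theorem 1.** *Under Assumption 1(a,b), the algorithm has the following properties.*

*(i) On every cost sequence, $R+LV\le CNLD\sqrt{\tau T}$.*

*(ii) If (c) also holds, then for every $S$ and every partition of the horizon into intervals $I_1,\dots,I_S$,*
$$\mathbb E[R+LV]\le CND\Big(\sigma^2T+L^2\tau^2S\ln\Big(3+\frac T{\tau S}\Big)+\sum_{l=1}^S\omega(I_l)^2\Big)^{1/2}.\tag{6}$$

*(iii) The bounds in (i) and (ii), multiplied by $\ln(T/\tau)$, hold for $LV$ alone.*

*Proof.* See Appendix A. □

**Theorem 2.** *Let $N\ge4$, $\sigma\le L$, $1\le S\le T/(2\tau)$ and $\beta\ge1$. Let $\mathcal X$ be a ball of diameter $D$ in dimension $m\ge m_0(\beta,N,T)$. Fix any schedule in which each node is active at most once in any $\tau$ consecutive slots. The following hold for every protocol, even one that knows the schedule and all parameters.*

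*(i) If packets have at most $m^\beta$ bits, there are costs satisfying Assumption 1(a,c), with means constant on $S$ intervals, for which*
$$\mathbb E[R+LV]\ge\kappa ND\Big(\sigma\sqrt T+L\tau\sqrt{S\ln(3+T/(\tau S))}\Big).\tag{7}$$

*(ii) With unlimited packets, there are deterministic convex $L$-Lipschitz costs, constant on $S$ intervals, for which $\mathbb ER\ge\kappa NLD\tau\sqrt{S-1}$.*

*(iii) If packets have at most $m^\beta$ bits and $0\le\Delta\le T/(4\tau)$, there are deterministic convex $L$-Lipschitz costs with total drift $\sum_t\max_i\operatorname{Lip}(F_{i,t+1}-F_{i,t})\le\Delta L$ for which $\mathbb E[R+LV]\ge\kappa NLD\tau^{3/4}(\Delta T)^{1/4}$.*

*Proof.* See Appendix B. □

The algorithm can use packets of at most $m^2$ bits when $m$ is large (Appendix A.4). Hence, in the setting of Theorem 2 with $\beta\ge2$, (7) is the minimax rate whenever each node is active exactly every $\tau$ slots, whatever the phases.

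## 4. RESULTS AND DISCUSSION

We first revisit the two scenarios of [1]. Suppose each node is active with probability $\alpha$, independently over slots. This covers energy harvesting, and also random scheduling with $\alpha=1/N$. For $\tau=\lceil2\ln(NT)/\alpha\rceil\le T/2$, Assumption 1(b) fails with probability at most $1/(NT)$, which adds $O(LD)$ to the expected cost. On stationary Lipschitz data, the cost per node is therefore $O(D\sigma\sqrt T)$ plus a term of order $LD/\alpha$, up to logarithms.

Gradual drift is covered too. Let the total drift be at most $\Delta L$, with $0<\Delta\le T/(4\tau)$, and put $B=\lceil\sqrt{\Delta T/\tau}\rceil$. Cut the horizon into at most $2B$ intervals of length at most $2T/B$ and internal drift at most $\Delta L/B$. Each has $\omega(I)\le2\tau L$, so (6) gives
$$\mathbb E[R+LV]\le CND\Big(\sigma\sqrt T+L\big(\tau+\tau^{3/4}(\Delta T)^{1/4}\big)\sqrt{\ln(T/\tau)}\Big).$$
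This is within $O(\sqrt{\ln(T/\tau)})$ of Theorem 2.

Finally, the master can find a suitable sleep period from the data.

**Corollary 1.** *Let $T\ge8$, and suppose the master may tell the nodes when to wake next. There is a deterministic protocol with $R+LV\le CNLD\sqrt T\ln T$ on every sequence satisfying Assumption 1(a). If (c) holds with means constant on $S$ unknown intervals, each node is active at most $C\sqrt{ST\ln T}$ times in expectation.*

*Proof.* Let $L=D=1$. In stage $s=0,1,\dots$, wake all nodes every $\tau_s=\lceil2^{-s}\sqrt T\rceil$ slots and run a fresh copy of the algorithm tuned for horizon $T$. Unless $\tau_s=1$, end the stage when an epoch with $A_j^2>C_14^s$ is about to start. By Lemma 2 below, each stage contributes $O(N\sqrt T)$, including its $O(\tau_s)$ transition slots. There are $O(\ln T)$ stages.

Condition on the start of stage $s$, and extend the last piece beyond slot $T$ for the analysis. By (12), the expected final value of $A_j^2$ is at most $C(4^s+S\ln T)$. For a large constant $C_1$, Markov's inequality shows that a stage with $4^s\ge S\ln T$ is ended with probability at most $1/4$. Stage $s$ uses at most $2^s\sqrt T+1$ activations per node. Summing the geometric series proves the claim. □

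By Theorem 2(ii), for $N\ge4$, $S\ge2$ and large dimension, no fixed sleep period achieves this regret with fewer activations, apart from logarithmic factors.

In conclusion, for convex Lipschitz costs the price of idleness depends on how often the data change, and one ADMM adapts to this without being told. The noise term in (7) is attained by noise common to all nodes. We leave open the sharper rates that may be possible when the noise is independent across nodes, or when the nodes have very different idle times.

## A. PROOF OF THEOREM 1

Let $L=D=1$. Additive constants in the costs play no role, so assume $f_{i,t}(0)=0$. Write $u_n=\|y_n-p_{n-1}\|$. The first lemma describes one epoch.

**Lemma 1.** *At every step,*
$$\rho\gamma_nu_n\le1,\quad\rho\|y_n-y_{n-1}\|\le2,\quad\|\lambda_{i,n}\|\le3,\quad\rho\|w_{i,n}-y_{n-1}\|\le4,\quad\rho\|w_{i,n}-y_n\|\le6.\tag{8}$$
*For every $v\in\mathcal X$, the sum $\mathcal R_n(v)=\frac1N\sum_{k\le n}\sum_i\langle g_{i,k},w_{i,k}-v\rangle$ satisfies*
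$$\mathcal R_n(v)\le\frac\rho2\big(2\|v-c\|^2-\|v-y_n\|^2-\|v-p_n\|^2-Q_n\big)\tag{9}$$
$$=\frac{3\rho}2\big(\|v-c\|^2-\|v-c_n^+\|^2\big)-\frac\rho2U_n.\tag{10}$$

The second lemma bounds the performance in terms of the number of epochs.

**Lemma 2.** *If $J$ epochs are used, then on every cost sequence*
$$R+V\le CN\tau A_J,\qquad V\le CN\tau A_J\ln(2K).$$
*The same holds when the algorithm is stopped early.*

The third lemma shows that epochs tend to be long on nearly stationary data. Let $\Phi_{i,k}$ be the mean of $\varphi_{i,k}$, and put $s^2=2\sigma^2/\tau$. A *$d$-block* is a set of consecutive rounds on which, for each node, any two of these means differ by a $d$-Lipschitz function.

**Lemma 3.** *There is an absolute $\kappa_0>0$ with the following property under Assumption 1. Suppose epoch $j$ starts in a $d$-block, and condition on all earlier rounds. With probability at least $1/2$,*
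$$\rho G_n\le\tfrac14\rho^2U_n+11H_n+\tfrac34\Lambda_j$$
*at every step $n$ that lies in the block and satisfies $s^2n+(nd)^2\le\kappa_0\Lambda_j$.*

The lemmas are proved in Appendices A.1–A.3. Since $\Lambda_j\le\Lambda_S+\ln(S/j)$ for $j\le S$, and $S^S/S!\le e^S$,
$$A_S^2\le2S\ln(3+K/S).\tag{11}$$
As $J\le K$, Lemma 2 gives (i).

For (ii), the rounds contained in $I_l$ form a $d_l$-block of $n_l$ rounds with $n_ld_l\le\omega(I_l)/(2\tau)$. Each remaining round is a $0$-block by itself. There are at most $2S$ blocks.

Call an epoch *good* if the event of Lemma 3 occurs. At most $2S$ epochs contain the last round of the block in which they start. Every other good epoch ends inside its block through (4), so its length $n$ satisfies $\kappa_0\Lambda_j<s^2n+(nd)^2$. Since $\Lambda_j$ decreases with $j$,
$$\sum_{j\text{ good}}\Lambda_j\le2A_S^2+\kappa_0^{-1}\Big(s^2K+\sum_l(n_ld_l)^2\Big).$$
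Each epoch that starts is good with conditional probability at least $1/2$. Hence $\mathbb EA_J^2$ is at most twice the right side, and
$$\mathbb EA_J^2\le C\Big(S\ln(3+K/S)+\frac{\sigma^2T+\sum_l\omega(I_l)^2}{\tau^2}\Big).\tag{12}$$
Lemma 2 and Jensen's inequality give (ii). Its second bound gives (iii) in the same way. □

### A.1. Proof of Lemma 1

By (2), $g_{i,n}\in\partial\varphi_{i,n}(w_{i,n})$, so $\|g_{i,n}\|\le1$. Also
$$\lambda_{i,n}=-g_{i,n}-\rho(y_n-y_{n-1}).\tag{13}$$
Inductively, $\|y_{n-1}-p_{n-1}\|\le1/(\rho\gamma_n)$: this distance is zero for $n=1$, and at most $u_{n-1}$ afterwards. Nonexpansiveness of the projection gives
$$u_n\le\frac{\|y_{n-1}-p_{n-1}\|+1/\rho}{1+\gamma_n}\le\frac1{\rho\gamma_n},\qquad\|y_n-y_{n-1}\|\le\frac1\rho+\gamma_n\|y_{n-1}-p_{n-1}\|\le\frac2\rho.$$
The rest of (8) follows from (13) and the definitions of $g_{i,n}$ and $\lambda_{i,n}$.

Expanding squares with (13) and the dual update gives
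$$\begin{aligned}\langle g_{i,n},w_{i,n}-v\rangle={}&\frac{\|\lambda_{i,n-1}\|^2-\|\lambda_{i,n}\|^2}{2\rho}+\langle\lambda_{i,n},v-y_n\rangle\\&+\frac\rho2\big(\|v-y_{n-1}\|^2-\|v-y_n\|^2-\|w_{i,n}-y_{n-1}\|^2\big).\end{aligned}$$
The optimality condition in (3), followed by convexity of the squared norm, gives
$$\begin{aligned}\langle\bar\lambda_n,v-y_n\rangle&\le\rho\gamma_n\langle y_n-p_{n-1},v-y_n\rangle=\frac{\rho\gamma_n}2\big(\|v-p_{n-1}\|^2-\|v-y_n\|^2-u_n^2\big)\\&\le\frac\rho2\big(\|v-p_{n-1}\|^2-\|v-p_n\|^2-\gamma_nu_n^2\big).\end{aligned}$$
Averaging over nodes and summing over steps proves (9), since $\lambda_{i,0}=0$. Identity (10) follows from $\|v-c\|^2+\|v-y_n\|^2+\|v-p_n\|^2=3\|v-c_n^+\|^2+P_n$. □

### A.2. Proof of Lemma 2

Consider epoch $j$, of length $n$, and omit the subscript $n$ from $H,P,Q,U$. Any two of $c,y_n,p_n$ are within $\sqrt{2P}$ of each other. Moreover, $\sqrt P$ is the distance from $(c,y_n,p_n)$ to the diagonal of $(\mathbb R^m)^3$. Thus (8) gives $\sqrt{P_{n-1}}\le\sqrt P+\sqrt5/\rho$, and so $U_{n-1}\le\frac32U+15/\rho^2$.

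Condition (4) did not hold at step $n-1$ (with $G_0=0$ if $n=1$), and $\bar e_n\le\sqrt{2P}+7/\rho$. Using $H\ge1$, we get
$$G_n\le\tfrac38\rho U+2\sqrt{HU}+(22H+\Lambda_j)/\rho.$$
The distance $\ell_j$ travelled by $(q_k)$ in this epoch, including the move to $c_n^+$, satisfies
$$\ell_j\le\sum_{k\le n}\gamma_ku_k+\sqrt P\le2\sqrt{HU}.\tag{14}$$
By convexity, $\sum_{k\le n}(\bar\varphi_k(p_{k-1})-\bar\varphi_k(v))\le G_n+\mathcal R_n(v)$. With (10) and $8\sqrt{HU}\le\rho U/16+256H/\rho$, this yields
$$\sum_{k\le n}\big(\bar\varphi_k(p_{k-1})-\bar\varphi_k(v)\big)+3\ell_j\le\frac{3\rho}2\big(\|v-c\|^2-\|v-c_n^+\|^2\big)-\frac{\rho U}{16}+\frac{278H+\Lambda_j}\rho.\tag{15}$$

Write $n_j,H^{(j)},U^{(j)}$ for the final values in epoch $j$, and sum (15) over $j$. The penalties increase, so the first terms add up to at most
$$\tfrac32\rho_J=\tfrac32A_J+\tfrac1{16}\sum_{j<J}\rho_jU^{(j)}.$$
The negative terms in (15) cancel the last sum. Next,
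$$H^{(j)}\le17(1+\ln n_j)\le34(\Lambda_j+jn_j/K).\tag{16}$$
We have $\rho_j\ge A_j\ge\sqrt j$, $\sum_jn_j\le K$ and $\sum_j\Lambda_j/A_j\le2A_J$. The sum of (15) is therefore at most $CA_J$.

In round $k$, the master holds $q_{k-1}$ and each node plays $q_{k-1}$ or $q_{k-2}$, where $q_{-1}=q_0=q_1$. Hence
$$f_{i,t}(x_{i,t})+\|x_{i,t}-z_t\|\le f_{i,t}(q_k)+\|q_k-q_{k-1}\|+2\|q_{k-1}-q_{k-2}\|.$$
The $O(\tau)$ unprocessed slots cost $O(N\tau)$. This proves the first bound.

For the second, (8) and $D=1$ give $\rho Q\le n$ and $\rho P\le2n$. Applying (5) also to the last epoch, we obtain $\prod_j(1+U^{(j)}/24)\le\rho_{J+1}\le CK$. Each $U^{(j)}$ is at most $1+H_K\le C\ln(2K)$. The inequality $x\le(1+x)\ln(1+x)$ then gives $\sum_jU^{(j)}\le C\ln^2(2K)$. By (16), $\sum_jH^{(j)}\le CA_J^2$. So (14) and Cauchy–Schwarz give $\sum_j\ell_j\le CA_J\ln(2K)$. Finally, $V\le CN\tau(1+\sum_j\ell_j)$. □

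### A.3. Proof of Lemma 3

Write $\Lambda=\Lambda_j$. Let $n^\star$ be the last step covered by the lemma, and continue the recursion to $n^\star$ without restarting. Let $F_i$ be the mean cost of node $i$ in the first round of the block, and put $B_k=\frac1N\sum_iF_i(w_{i,k})$.

*Averaging.* A hat denotes the running average that produces $p_k$ from $y_1,\dots,y_k$. Its weights increase with the index, and the last one is $\gamma_k$. Since $w_{i,k}-y_k=(\lambda_{i,k}-\lambda_{i,k-1})/\rho$, summation by parts and (8) give $\|\hat w_{i,k}-p_k\|\le6\gamma_k/\rho$. By convexity,
$$\bar F(p_k)\le\hat B_k+6\gamma_k/\rho.$$
Summing $(k+16)\hat B_k=(k-1)\hat B_{k-1}+17B_k$ gives
$$16\sum_{k\le n}\hat B_k+n\hat B_n=17\sum_{k\le n}B_k.$$
We also have $n\gamma_n\le H_n$ and $\bar F(c)-\bar F(p_n)\le\sqrt{2P_n}$. Together these imply
$$\sum_{k\le n}\big(\bar F(p_{k-1})-B_k\big)\le\frac1{16}\sum_{k\le n}\big(B_k-\bar F(p_n)\big)+\sqrt{2P_n}+\frac{7H_n}\rho.\tag{17}$$
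Thus the total lag of the average is controlled by a small fraction of the regret against its final value.

*Noise.* Let $\mathbb E_k$ denote expectation given the rounds before step $k$. Define
$$\zeta_{i,k}=e_{i,k}-\Phi_{i,k}(p_{k-1})+\Phi_{i,k}(w_{i,k}),\qquad b_{i,k}=e_{i,k}-\langle g_{i,k},p_{k-1}-w_{i,k}\rangle.$$
The subgradient inequality reads $\varphi_{i,k}(v)-\varphi_{i,k}(p_{k-1})\ge-b_{i,k}+\langle g_{i,k},v-p_{k-1}\rangle$. Apply $\mathbb E_k$ and rearrange. Simultaneously for all $v$,
$$\begin{aligned}\Phi_{i,k}(w_{i,k})-\Phi_{i,k}(v)\le{}&\langle g_{i,k},w_{i,k}-v\rangle+\zeta_{i,k}-(b_{i,k}-\mathbb E_kb_{i,k})\\&+\langle g_{i,k}-\mathbb E_kg_{i,k},v-p_{k-1}\rangle.\end{aligned}\tag{18}$$
In particular, we may take the random point $v=p_n$. Put
$$M_n=\sum_{k\le n}(\bar g_k-\mathbb E_k\bar g_k),\qquad W_n=\sum_{k\le n}\gamma_k\|M_k\|^2,\qquad\chi_k=\frac\rho{16}\big(17\bar\zeta_k-\bar b_k+\mathbb E_k\bar b_k\big).$$
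With $v=p_n$, the last terms of (18), averaged over nodes and summed over $k$, equal $\sum_{k\le n}\langle M_k,p_k-p_{k-1}\rangle\le\sqrt{Q_nW_n}$. By (9), the first terms contribute at most $2\rho P_n$.

*Drift.* Each $\Phi_{i,k}-F_i$ is $d$-Lipschitz. Since $1/\gamma_k\le n$, we have $\sum_{k\le n}u_k\le n\sqrt{Q_n}$. Therefore
$$\sum_{k\le n}\|w_{i,k}-p_{k-1}\|\le n\big(\sqrt{Q_n}+6/\rho\big),\qquad\sum_{k\le n}\|p_n-p_{k-1}\|\le\sum_{k\le n}k\gamma_ku_k\le17n\sqrt{Q_n}.$$
Replacing $F_i$ by $\Phi_{i,k}$ on both sides of (17) thus costs at most $nd(3\sqrt{Q_n}+7/\rho)$. Combining this with (18),
$$G_n\le\frac{\rho P_n}8+\sqrt{2P_n}+\frac{\sqrt{Q_nW_n}}{16}+nd\Big(3\sqrt{Q_n}+\frac7\rho\Big)+\frac1\rho\Big(7H_n+\sum_{k\le n}\chi_k\Big).$$
Young's inequality and $H_n\ge1$ give
$$\rho G_n\le\rho^2\Big(\frac{U_n}4-\frac{Q_n}{16}\Big)+11H_n+18(nd)^2+7nd+W_n+\sum_{k\le n}\chi_k.\tag{19}$$

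*Moments.* Replace the costs of one slot $t$ of step $k$ by an independent copy, and mark the resulting quantities with primes. Put $\eta_{i,t}=\operatorname{Lip}(f'_{i,t}-f_{i,t})/(2\tau)$, so that $\sum_t\mathbb E\eta_{i,t}^2\le s^2$. Strong convexity in (2) gives
$$\|g_{i,k}-g'_{i,k}\|=\rho\|w_{i,k}-w'_{i,k}\|\le\eta_{i,t}.$$
By symmetry between the two copies,
$$\mathbb E_k\zeta_{i,k}=\frac1{4\tau}\sum_t\mathbb E_k\big[(f'_{i,t}-f_{i,t})(w_{i,k})-(f'_{i,t}-f_{i,t})(w'_{i,k})\big]\le\frac{s^2}{2\rho}.$$
Hence $\mathbb E_k\chi_k\le s^2$.

Let $\theta_k=\rho\|y_{k-1}-p_{k-1}\|$, which is known before step $k$. By (8), $\rho\|w_{i,k}-p_{k-1}\|\le\theta_k+4$. The replacement therefore changes $\rho\zeta_{i,k}$ and $\rho b_{i,k}$ by at most $2\eta_{i,t}(\theta_k+5)$. The Efron–Stein inequality [20] bounds the variance of a scalar or vector function $X$ of independent variables by $\frac12\sum_t\mathbb E\|X-X'\|^2$, where $X'$ has variable $t$ resampled. It gives
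$$\mathbb E\|M_k\|^2\le ks^2,\qquad\operatorname{Var}_k\chi_k\le Cs^2(1+\theta_k^2).$$

*Conclusion.* By Markov's inequality, $W_{n^\star}\le68s^2n^\star\le68\kappa_0\Lambda$ with probability at least $3/4$.

Next, $Y_n=\sum_{k\le n}(\chi_k-\mathbb E_k\chi_k)$ is a martingale. Since $\sum_{k\le n}\theta_k^2\le n\rho^2Q_n$, its sum of conditional variances satisfies
$$\langle Y\rangle_n\le C\kappa_0\Lambda(1+\rho^2Q_n)\qquad(n\le n^\star).$$
The Dubins–Savage inequality [21] states that any square-integrable martingale starting at zero satisfies
$$\Pr\big(\exists n:\ Y_n\ge a\langle Y\rangle_n+b\big)\le\frac1{1+ab}\qquad(a,b>0).$$
Take $a=6/\Lambda$ and $b=\Lambda/2$. With probability at least $3/4$, we have $Y_n\le\Lambda/2+6C\kappa_0(1+\rho^2Q_n)$ for all $n\le n^\star$.

On both events, since $\Lambda\ge1$, the last four terms of (19) sum to at most
$$\big(\tfrac12+C'\sqrt{\kappa_0}\big)\Lambda+C'\kappa_0\rho^2Q_n$$
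for an absolute $C'$. A sufficiently small $\kappa_0$ completes the proof. □

### A.4. Finite packets

By (8), $\|g_{i,n}\|\le1$ and $|e_{i,n}|\le5$. Round these reports to accuracy $2^{-C_2T}$, which takes $O(m(T+\ln m))$ bits. Compare each epoch with the exact recursion having the same center and penalty.

Proximal maps and projections are nonexpansive, so one step is an $O(1)$-Lipschitz map of $(y,p,(\lambda_i/\rho)_i)$ in the maximum of the component norms. Also $1\le\rho\le CK$. For a large constant $C_2$, the iterates, the next center and penalty, and both sides of (4) therefore differ from their exact values by at most $T^{-10}$. Lemma 3 leaves a margin $\Lambda_j/4$ in (4), and the errors add $O(A_J)$ to the sums in Appendix A.2. Theorem 1 is unchanged.

## B. PROOF OF THEOREM 2

By scaling, take $L=1$ and let $\mathcal X$ be the unit ball. Notation in this appendix is local. We draw instances at random, so that a bound in expectation holds for some fixed instance.

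For the noise term, give every node the cost $\sigma\xi_tx_1$, where the $\xi_t$ are independent random signs. The means vanish and $\mathbb ER=N\sigma\mathbb E|\sum_t\xi_t|\ge\kappa N\sigma\sqrt T$. To prove (i), it remains to obtain the second term of (7) on another instance.

*Codewords.* For a prime $P$, take the normalized indicator vectors in $\mathbb R^{P^2}$ of the graphs of polynomials of degree at most $\lfloor\sqrt P\rfloor$ over $\mathbb F_P$, as in [19]. This gives $M\ge P^{\sqrt P}$ unit vectors $v_1,\dots,v_M$. Their pairwise inner products lie in $[0,\mu]$, where $\mu=P^{-1/2}$.

*Tasks.* Split the horizon into $S$ pieces, each of length at least $\lfloor T/S\rfloor$. Create one task for each piece and each $\nu=1,\dots,\lfloor\log_2(\lfloor T/S\rfloor/\tau)\rfloor$. The number of tasks is
$$Z\ge\kappa S\ln(3+T/(\tau S)).$$
Put $r=(2Z)^{-1/2}$. A task with index $\nu$ has length $\ell=8\cdot2^\nu$ and its own coordinate blocks $x^0,\dots,x^\ell\in\mathbb R^{P^2}$. Choose the largest prime $P$ for which all blocks fit in $\mathbb R^m$. By Bertrand's postulate, $P$ has order $\sqrt m$ as $m\to\infty$ with the other parameters fixed.

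For each task, independently draw a uniform pointer $a_0\in[M]$ and uniform maps $\pi_1,\dots,\pi_\ell:[M]\to[M]$. Set $a_k=\pi_k(a_{k-1})$. Define $s_0(a,x)=\langle v_a,x^0\rangle/\sqrt\ell$ and $s_k(a,x)=\langle v_a,x^k\rangle$ for $k\ge1$, and let
$$\psi_0(x)=\big(r-\langle v_{a_0},x^0\rangle\big)_+,\qquad\psi_k(x)=\max_a\big(s_{k-1}(a,x)-s_k(\pi_k(a),x)-\mu\big)_+.$$

*Costs.* Put $N_0=\lfloor N/4\rfloor\ge N/7$, and fix two disjoint groups, numbered $0$ and $1$, of $2N_0$ nodes each. List the packets from the start of the task's piece in time order, breaking ties by node index. Divide the list into batches of $N_0$ packets, where final batches may be short or empty. For $1\le k\le\ell$, assign $\psi_k$ to $N_0$ nodes of group $k\bmod2$ that send no packet in batch $k$. Set
$$f_{i,t}=\frac12\max_{\text{all tasks}}\frac1{\sqrt{2\ell}}\sum_{k\text{ assigned to }i}\psi_k\ +\ \frac{\mathbf 1\{i\in\text{group }0\}}2\max_{\text{tasks of the piece containing }t}\frac{\psi_0}\ell.$$

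Each $\psi_k$ with $k\ge1$ is $\sqrt2$-Lipschitz, and those assigned to one node use disjoint blocks. The costs are therefore convex, nonnegative, $1$-Lipschitz and constant on each piece. They all vanish at the point with $x^0=rv_{a_0}$ and $x^k=rv_{a_k}/\sqrt\ell$ in every task. That point has squared norm $2Zr^2=1$.

For any task of the current piece, telescoping along $a_0,\dots,a_\ell$ gives
$$\sum_if_{i,t}(x)\ge\frac{N_0}{3\ell}\Big(\psi_0(x)+\sqrt\ell\sum_{k\ge1}\psi_k(x)\Big)\ge\frac{N_0}{3\ell}\big(r-\sqrt\ell\langle v_{a_\ell},x^\ell\rangle-\ell^{3/2}\mu\big).\tag{20}$$

Fix a task, and condition on the other tasks and on the protocol's randomness. Write $\pi_0=a_0$. Let $\Pi_k$ consist of all packets sent before the piece, together with the first $k$ batches. Its entropy is at most $H=NT(m^\beta+1)$.

**Lemma 4.** *Let $\epsilon_k$ be the expected total variation distance between the uniform law and the law of $a_k$ given $\Pi_k$ and $(\pi_l)_{l\ne k}$. Then $\epsilon_k\le k\sqrt{H/(2M)}$.*

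*Proof.* Costs before the piece do not involve $a_0$, so $\epsilon_0=0$. For $k\ge1$, put $O=(\pi_l)_{l\ne k-1,k}$.

Each packet is a function of earlier packets and its sender's costs, and no node's costs depend on both $\pi_{k-1}$ and $\pi_k$. Given $O$, fixing $\Pi_{k-1}$ thus imposes separate conditions on these two variables. They are therefore independent given $(O,\Pi_{k-1})$. No sender in batch $k$ has costs depending on $\pi_k$, so $\Pi_k$ is determined by $(O,\Pi_{k-1},\pi_{k-1})$.

Let $\delta(a)\in[0,1]$ be the distance from uniform of the law of $\pi_k(a)$ given $(O,\Pi_{k-1})$. The two facts above show that
$$\epsilon_k=\mathbb E\,\delta(a_{k-1})\le\epsilon_{k-1}+\frac1M\sum_a\mathbb E\,\delta(a).$$
Here we used that dropping the conditioning on $\pi_k$ cannot increase the expected distance of $a_{k-1}$ from uniform. The entries of $\pi_k$ are independent, so their mutual informations satisfy
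$$\sum_aI(\pi_k(a);O,\Pi_{k-1})\le I(\pi_k;\Pi_{k-1}\mid O)\le H.$$
The inequalities of Pinsker and Jensen bound the last average by $\sqrt{H/(2M)}$. □

The first $2^\nu\tau$ slots of the piece contain at most $N2^\nu\le\ell N_0$ packets. In those slots $z_t$ is determined by $\Pi_\ell$, so
$$\mathbb E\langle v_{a_\ell},z_t^\ell\rangle\le\Big\|\frac1M\sum_av_a\Big\|+2\epsilon_\ell\le\sqrt{\mu+1/M}+2\epsilon_\ell.$$
This tends to zero with $m$, because $M$ grows faster than any power of $m$. For $m\ge m_0$, the expectation of (20) at $z_t$ is thus at least $N_0r/(6\ell)$.

Use this bound in slots $2^{\nu-1}\tau+1,\dots,2^\nu\tau$ of the piece. There are $\ell\tau/16$ of them, and these sets are disjoint for different tasks. Hence
$$\mathbb E[R+V]\ge\mathbb E\sum_{t,i}f_{i,t}(z_t)\ge\frac{ZN_0r\tau}{96}\ge\kappa N\tau\sqrt Z,$$
which proves (i).

For (iii), use $S'=\max\{1,\lfloor\sqrt{\Delta T/\tau}\rfloor\}$ pieces and keep only the longest task of each. Then $Z=S'$ and $\ell\ge2T/(\tau S')$. Only the $\psi_0$ term changes at a boundary, by a $(1/\ell)$-Lipschitz function. The total drift is at most $(S'-1)/\ell\le\Delta$, and the bound above becomes $\kappa N\tau\sqrt{S'}$.

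For (ii), let $S\ge2$ and $r=(S-1)^{-1/2}$. Take $S-1$ disjoint windows of $2\tau$ slots. Costs are initially zero. At a uniformly random slot in the first half of window $j$, all costs change to $(r-\xi_jx_j)_+$, where $\xi_j$ is a fresh random sign. The point with $x_j=r\xi_j$ has zero cost throughout.

Up to and including its next activation, a node's action is independent of $\xi_j$, so its expected cost is at least $r$ per slot. Each waiting time in $\{1,\dots,\tau\}$ arises from at most one of the $\tau$ possible change slots. The mean waiting time, capped at $\tau$, is therefore at least $\tau/2$. Summing over nodes and windows gives $\mathbb ER\ge N\tau\sqrt{S-1}/2$. □

## C. REFERENCES

[1] J. Matamoros, "Asynchronous online ADMM for consensus problems," in *Proc. IEEE ICASSP*, 2017.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2010.

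[3] H. Wang and A. Banerjee, "Online alternating direction method (longer version)," arXiv:1306.3721, 2013.

[4] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous distributed ADMM for large-scale optimization, Part I," arXiv:1509.02597, 2015.

[5] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[6] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] H. Qiu, M. Zhang, and J. Achddou, "Decentralized online convex optimization with unknown feedback delays," arXiv:2601.07901, 2026.

[8] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, vol. 180, 2020.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

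[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[11] N. Campolongo and F. Orabona, "Temporal variability in implicit online learning," in *Proc. NeurIPS*, 2020.

[12] S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán, "Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness," in *Proc. NeurIPS*, 2022.

[13] S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, and L. Zhang, "Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[15] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, 2023.

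[16] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch prox," in *Proc. COLT*, 2017.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[18] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, no. 1, 1993.

[19] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[21] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Natl. Acad. Sci. USA*, vol. 53, 1965.
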